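# Linear Convergence of the Subgradient Method Beyond the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arata recently proved that the subgradient method converges linearly on sharp losses that admit a smooth surrogate, provided that the loss and the surrogate satisfy the Polyak–Łojasiewicz (PL) condition. That condition excludes saddle points and spurious local minima, and the construction of surrogates without weak convexity was left open. We remove the PL condition and construct the surrogates. First, a definable loss that is bounded below admits the surrogates we need if and only if it satisfies an error bound for its Goldstein subdifferential. Second, in the sharp case, alternating geometric decay with geometric warm-up gives a linear rate for the distance to the Clarke stationary set in all but $m-1$ cycles, where $m$ is the number of stationary values. Consequently, on every piecewise affine loss that is bounded below, the plain subgradient method comes within distance $\delta$ of a stationary point in $O(\log(1/\delta))$ steps. Non-increasing step sizes need $\Omega(1/\delta)$ steps, already in the plane. The logarithmic bound extends to approximate stationary points of regularized two-layer ReLU networks.

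**Keywords:** Subgradient method, Smooth surrogate, Error bound, Linear convergence, Warm-up

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. We ask how fast the iteration

$$x_{t+1}=x_t-\eta_tg_t,\qquad g_t\in\partial f(x_t),\tag{1}$$

approaches the stationary set when the step sizes are fixed in advance and the subgradients are selected arbitrarily. We write

$$S:=\{x\mid 0\in\partial f(x)\},\qquad \rho(x):=\min\{1,\operatorname{dist}(x,S)\}.$$

Arata [1] analyzes (1) through a *$(k,C,L)$-smooth surrogate*. This is an $L$-smooth function $\phi$ whose stationary points lie in $S$ and which satisfies $\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|^k$ for all $x$ and $g\in\partial f(x)$. By [1, Theorem 6], geometrically decaying step sizes give linear convergence if $k=1$, $\phi$ is coercive, and both $f$ and $\phi$ are locally PL.

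Two obstacles limit this theorem. The PL condition forces every stationary point to be a global minimizer. Moreover, unless $f$ is weakly convex, there is no general way to obtain $\phi$, a problem posed in [1, Section 7]. To address the first obstacle, we allow the surrogate to have several stationary values.

**Definition 1** (Regular Surrogate). *Let $k\in[1,2]$. An $L$-smooth function $\phi:\mathbb R^d\to\mathbb R$ that is bounded below is a regular surrogate of order $k$ for $f$ on $X=\{\phi\le c\}$ if there are $C,G,\mu>0$ and a finite nonempty set $Z\subset(-\infty,c)$ such that, for all $x\in X$ and $g\in\partial f(x)$,*

$$\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|^k,\qquad \|g\|\le G\|\nabla\phi(x)\|^{k-1},\tag{2}$$

$$\|\nabla\phi(x)\|^2\ge2\mu\operatorname{dist}(\phi(x),Z),\qquad \|\nabla\phi(x)\|\ge\mu\rho(x).\tag{3}$$

*The $m:=|Z|$ elements of $Z$ are called levels.*

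Here $0^0=1$. By increasing $G$ and decreasing $\mu$, we always assume $C\le G$ and $\mu\le L$. Both linear convergence theorems in [1, Table 1] concern the case $m=1$. To address the second obstacle, we use a condition on $f$ alone. It involves the Goldstein subdifferential $\partial_rf(x):=\operatorname{conv}\bigcup_{\|y-x\|\le r}\partial f(y)$.

**Definition 2** (Goldstein Error Bound). *The function $f$ satisfies the Goldstein error bound of order $k$ if, for every $b\in\mathbb R$, there are $\theta,\sigma,M>0$ such that every $x$ with $f(x)\le b$ satisfies*

$$\max_{g\in\partial f(x)}\|g\|\le M\rho(x)^{k-1},\qquad \operatorname{dist}\big(0,\partial_{\theta\rho(x)}f(x)\big)\ge\sigma\rho(x)^{k-1}\ \text{ if }x\notin S.\tag{4}$$

Once saddle points are present, geometric decay can stall at a non-stationary point. We therefore let the step size grow back.

**Definition 3** (Cyclic Step Size). *Let $\eta>0$, $\gamma\in(0,1)$, and let $n_1,n_2,\dots$ be positive integers, called depths. The $j$-th cycle consists of the $2n_j$ step sizes*

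$$\eta,\ \eta\gamma,\ \dots,\ \eta\gamma^{n_j},\ \eta\gamma^{n_j-1},\ \dots,\ \eta\gamma.$$

*Its smallest step has index $t_j:=2(n_1+\dots+n_{j-1})+n_j$.*

**Table 1** Guarantees for (1). Constants depend on $f$ and on the initial sublevel set. The set $S_\varepsilon$ is $\{x\mid\operatorname{dist}(0,\partial f(x))\le\varepsilon\}$.

| Result | Assumption | Step size | Guarantee |
|---|---|---|---|
| [1, Theorem 6] | surrogate with $k=1$; $f,\phi$ PL | geometric | linear rate |
| [2] | semialgebraic | constant | polynomial rate |
| Theorem 3 | regular surrogate, $k=1$ | cyclic | $\rho(x_{t_j})=O(\gamma^{n_j})$ in all but $m-1$ cycles |
| Corollary 3 | piecewise affine, bounded below | cyclic | within $\delta$ of $S$ in $O(\log\frac1\delta)$ steps |
| Proposition 3 | one piecewise affine loss | non-increasing | $\Omega(1/\delta)$ steps needed |
| Theorem 4 | smooth on polyhedral pieces, coercive | cyclic | within $\delta$ of $S_\varepsilon$ in $O_\varepsilon(\log\frac1\delta)$ steps |

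Our main result is Theorem 3. Together with the other results, it leads to three conclusions.

(i) Linear rates do not require the PL condition. Each additional level costs at most one cycle.

(ii) Surrogates need not be assumed. For definable losses, Definitions 1 and 2 describe the same class (Theorem 1), which contains every piecewise affine loss that is bounded below.

(iii) On this class with $k=1$, the best rate attainable by non-increasing step sizes is exactly of order $1/T$. Warm-up therefore gives an exponential speed-up.

## 2 Related Work

### 2.1 Linear Convergence of the Subgradient Method

Geometric decay gives a linear rate for sharp convex functions [3] and, locally, for sharp weakly convex functions [4]. Kim [5] replaces weak convexity by a bound on the angle between a subgradient and the direction from a minimizer. Arata [1] replaces it by a smooth surrogate, which abstracts the role of the Moreau envelope in [6]. In each of these results, all stationary points in the region under consideration are global minimizers. Our condition (3) instead follows the error bound and separation assumptions that Luo and Tseng [7] use for descent methods.

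### 2.2 Subgradient Method on General Landscapes

Davis et al. [8] proved asymptotic stationarity for definable losses. Chzhen and Schechtman [2] obtained rates for all locally Lipschitz semialgebraic losses along bounded trajectories. They bound the mean squared Riemannian gradient on nearby strata by $O(T^{-2/(3R+8)})$, where $R\le d$ is the rank of a stratification. We need more structure than [2], but obtain an exponentially small distance to Clarke stationary points. Such points need not be minimizers, and non-minimizing points can attract the iterates even under bounded noise [9].

Cyclic step sizes are common in practice [10], and Liu et al. [11] show that warm-up can outperform non-increasing step sizes under generalized smoothness. We are not aware of an earlier linear rate for (1) on general piecewise affine losses.

### 2.3 Other Methods and Lyapunov Constructions

Specialized algorithms find Goldstein stationary points [12] and, under conditions on the data, points near $S_\varepsilon$ for two-layer ReLU networks [13]. Their bounds are polynomial in $1/\delta$. Error bounds similar to (4) underlie the nearly linear local convergence of Goldstein-type methods near minimizers [14–16].

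Theorem 1 is a converse Lyapunov theorem in the tradition of [17]. Penalizing deviations from a dynamical system to obtain a Lipschitz Lyapunov function is a known device (see [18]), and our smoothing step is that of Lasry and Lions [19]. The additional work here is to make the gradient Lipschitz and comparable to $\rho$ uniformly up to $S$, including near saddle points.

## 3 Notation and Preliminaries

We write $B$ for the closed unit ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. *Definable* refers to a fixed o-minimal structure on the real field, such as the semialgebraic sets. We use definable choice, $C^1$ cell decomposition and uniform finiteness [20], together with the following facts.

- If $f$ is definable and locally Lipschitz, then $f(S)$ is finite [21].
- If $f$ is convex, or definable and locally Lipschitz, then $(f,\partial f)$ obeys the chain rule [8]. A pair $(h,D)$ *obeys the chain rule* if, for every Lipschitz curve $u$ and almost every $s$, $(h\circ u)'(s)=\langle v,u'(s)\rangle$ for all $v\in D(u(s))$.
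- A Hausdorff limit of compact sets from one definable family is definable [22].

**Definition 4** (Piecewise Smooth). *A function $f$ is piecewise smooth if $\mathbb R^d$ is covered by finitely many closed polyhedra $P_i$ with nonempty interiors, and $f=f_i$ on $P_i$ for some $f_i\in C^1(\mathbb R^d)$. It is piecewise affine if the $f_i$ are affine.*

In this case $\partial f(x)=\operatorname{conv}\{\nabla f_i(x)\mid x\in P_i\}$. The chain rule also holds, because each set $\{s\mid u(s)\in P_i\}$ has only countably many isolated points.

**Lemma 1** ([23, Theorem 1.4.1]). *Let $F$ be a set-valued map with compact graph, and let equi-Lipschitz curves $u_n$ converge uniformly to $u$. If the distance from $(u_n(s),u_n'(s))$ to the graph of $F$ tends to zero for almost every $s$, then $u'(s)\in\operatorname{conv}F(u(s))$ almost everywhere.*

**Lemma 2** (cf. [19]). *Let $V$ be $K$-Lipschitz, let $\lambda>0$, and define*

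$$U(y):=\min_w\Big\{V(w)+\frac{\|w-y\|^2}{4\lambda}\Big\},\qquad\phi(x):=\max_y\Big\{U(y)-\frac{\|y-x\|^2}{2\lambda}\Big\}.$$

*Then $\phi$ is $(1/\lambda)$-smooth and $V-\lambda K^2\le\phi\le V$. If $y$ attains the maximum, then $\nabla\phi(x)=(y-x)/\lambda$ is a convex combination of the vectors $p_w:=(y-w)/(2\lambda)$, where $w$ attains the minimum in $U(y)$. These vectors satisfy*

$$V(w')\ge V(w)+\langle p_w,w'-w\rangle-\frac{\|w'-w\|^2}{4\lambda},\qquad\forall w'.\tag{5}$$

*Proof* The function $-U+\|\cdot\|^2/(4\lambda)$ is a maximum of affine functions. Hence $-U$ is $1/(2\lambda)$-weakly convex, and Danskin's formula gives $\partial(-U)(y)=\operatorname{conv}\{-p_w\}$. Since $-\phi$ is the Moreau envelope of $-U$ with parameter $\lambda$, the claims about $\nabla\phi$ follow from standard properties of that envelope [1, Lemma 2]. Inequality (5) restates the minimality of $w$. Finally, $\phi\ge U\ge V-\lambda K^2$, while $U(y)\le V(x)+\|x-y\|^2/(4\lambda)$ gives $\phi\le V$. □

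The next lemma says that the chain rule survives rescaling. Its definable case is a version of a theorem of Schechtman [24] for one-parameter families. We include a proof because we need arbitrary sequences.

**Lemma 3.** *Let $h_n(u):=(f(x_n+r_nu)-f(x_n))/a_n$ with $r_n,a_n>0$, and suppose that the maps $\partial h_n$ are uniformly bounded on $B$. Assume either that $f$ is definable, or that $f$ is a difference of convex functions, $(x_n)$ is bounded and $a_n=r_n\le1$. Then, along a subsequence, $h_n\to h$ uniformly on $B$, the graphs of $\partial h_n|_B$ converge in Hausdorff distance to the compact graph of a map $D$, and $(h,D)$ obeys the chain rule on $B$.*

*Proof* The limits exist by compactness. In the second case, the rescaled convex components of $f$ are equi-Lipschitz on $2B$. Along a subsequence they converge to convex functions $p,q$ with $h=p-q$ and $D\subset\partial p-\partial q$. The chain rule for $p$ and $q$ gives the claim.

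Now let $f$ be definable. The sets $A_n:=\{(u,h_n(u),v)\mid u\in B,\ v\in\partial h_n(u)\}$ belong to one definable family, so $h$ and $D$ are definable. Let $Q\subset B$ be a definable $C^1$ manifold of positive dimension on which $h$ is $C^1$. Let $E$ be the set of $u\in Q$ at which the tangential component of some $v\in D(u)$ differs from $\nabla_Qh(u)$. We claim that $\dim E<\dim Q$.

Otherwise, definable choice and cell decomposition give a compact interval $I$ and definable $C^1$ maps $u:I\to Q$ and $v:I\to\mathbb R^d$ with

$$v(s)\in D(u(s)),\qquad\langle v(s),u'(s)\rangle>(h\circ u)'(s),\qquad\forall s\in I.\tag{6}$$

Choose a point $(u_n(s),h_n(u_n(s)),v_n(s))$ of $A_n$ nearest to $(u(s),h(u(s)),v(s))$, definably in $s$ and in the parameters of the family. These maps converge uniformly on $I$. Outside a uniformly bounded number of break points, the coordinates of $u_n$ are $C^1$ and monotone. Along a subsequence the break points converge, so some $[s_1,s_2]\subset I$ avoids them for large $n$. On this interval $\int\|u_n'\|\le2d$ and

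$$h_n(u_n(s_2))-h_n(u_n(s_1))=\int_{s_1}^{s_2}\langle v_n,u_n'\rangle=\int_{s_1}^{s_2}\langle v,u_n'\rangle+o(1).$$

By integration by parts, the right side tends to $\int_{s_1}^{s_2}\langle v,u'\rangle$. This contradicts (6).

Induction on dimension now partitions $B$ into finitely many points and manifolds $Q$ with $E=\emptyset$. A Lipschitz curve is, at almost every time, tangent to the piece in which it lies. The chain rule follows. □

## 4 Relationship between Regular Surrogates and the Goldstein Error Bound

We first check that Definition 1 covers the earlier setting.

**Proposition 1.** *Under the assumptions of [1, Theorem 6] or [1, Theorem 4], $\phi$ is a regular surrogate of order $1$ or $2$, respectively, on $\{\phi\le c\}$ for every $c>\min\phi$, with $Z=\{\min\phi\}$.*

*Proof* The set $X$ is compact. The constant $G$ comes from local Lipschitz continuity if $k=1$ and from [1, Assumption 1] if $k=2$. The first inequality in (3) is the PL inequality on $X$. It implies $\mu\operatorname{dist}(x,\operatorname{argmin}\phi)\le\|\nabla\phi(x)\|$ on $X$ [25], and $\operatorname{argmin}\phi\subset S$. □

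**Theorem 1.** *Let $f$ be locally Lipschitz and bounded below, and let $k\in[1,2]$. Consider the following statements.*

*(a) For every $b$, $f$ has a regular surrogate of order $k$ on a set $X\supset\{f\le b\}$.*

*(b) $f$ satisfies the Goldstein error bound of order $k$.*

*Then (a) implies (b). Conversely, (b) implies (a), with $m=|f(S)|$, in each of two cases: $f$ is definable; or $k=1$ and $f$ is a coercive difference of convex functions with $f(S)$ finite.*

*If $f$ is definable and (4) holds with constants independent of $b$, then $f$ also has a $(k,C,L)$-smooth surrogate on all of $\mathbb R^d$ in the sense of [1].*

*Proof that (a) implies (b).* Take $X\supset\{f\le b+1\}$. On $X$, smoothness gives $\|\nabla\phi\|\le\bar s:=\sqrt{2L(c-\inf\phi)}$, so subgradients are bounded by $M_0:=\max\{1,G\bar s^{k-1}\}$. Let $f(x)\le b$ and $s:=\|\nabla\phi(x)\|$. The ball of radius $1/M_0$ about $x$ lies in $\{f\le b+1\}$.

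By (2) with $g=0$, $\nabla\phi$ vanishes on $S\cap X$. Hence $s\le L\rho(x)$ if $\rho(x)<1/M_0$, and $s\le\bar sM_0\rho(x)$ otherwise. With (2), this gives the first part of (4).

Let $x\notin S$ and $\theta:=\min\{1/M_0,\mu C/(4GL)\}$. If $\|y-x\|\le\theta\rho(x)$, then (3) gives $\|\nabla\phi(y)-\nabla\phi(x)\|\le Cs/(4G)\le s/4$. Thus every $g\in\partial f(y)$ satisfies

$$\langle g,\nabla\phi(x)\rangle\ge\|\nabla\phi(y)\|^{k-1}\big(C\|\nabla\phi(y)\|-Cs/4\big)\ge Cs^k/4.$$

This bound passes to convex combinations, so (4) holds with $\sigma=C\mu^{k-1}/4$. □

*Proof that (b) implies (a).* By Ekeland's principle and (4), $S\ne\emptyset$. Put $m:=|f(S)|$ and increase $b$ so that $b\ge1+\max f(S)$. Take the constants in (4) for the level $b+3$, adjusted so that $M\ge1$ and $\theta\le1/(16M^2)$. Following a segment from $x$ shows that

$$f(x')\le f(x)+M\|x'-x\|\qquad\text{if }f(x)\le b+2\text{ and }\|x'-x\|\le1/M.\tag{7}$$

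For $\alpha\in(0,1)$, an *$\alpha$-path* is a unit-speed polygonal curve $y:[0,\tau]\to\mathbb R^d$, $\tau\ge0$, together with a finite union of intervals $R\subset[0,\tau]$. For all but finitely many $s\in R$, we require that $f(y(s))\le b+2$ and

$$y'(s)=-g/\|g\|\quad\text{for some nonzero }g\in\partial f(x')\text{ with }\|x'-y(s)\|\le\alpha\rho(y(s)).$$

Outside $R$, the direction is unrestricted.

**Step 1. Descent at every scale.** We claim that some $\alpha$ has the following property. If an $\alpha$-path starts at $x\notin S$, has length $\tau=\theta\rho(x)/2$, and satisfies $|R|\ge(1-\alpha)\tau$, then

$$f(y(\tau))\le f(x)-\alpha\rho(x)^k.\tag{8}$$

For any such path $R\neq\emptyset$, so (7) gives $f\le b+3$ on $x+\theta\rho(x)B$.

Suppose that (8) fails for $\alpha_n=2^{-n}$ and paths $y_n$ starting at $x_n$. Put $\rho_n:=\rho(x_n)$ and

$$h_n(u):=\frac{f(x_n+\theta\rho_nu)-f(x_n)}{\theta\rho_n^k},\qquad u_n(s):=\frac{y_n(\theta\rho_ns)-x_n}{\theta\rho_n},\quad s\in[0,\tfrac12].$$

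By (4), every element of $\operatorname{conv}\partial h_n(B)$ has norm in $[\sigma,2M]$. Pass to the limit $(h,D)$ of Lemma 3, with $u_n\to u$ uniformly. The same norm bounds hold on $\operatorname{conv}D(B)$.

Since $\sum\alpha_n<\infty$, almost every $s$ belongs to the rescaled set $R$ for all large $n$. Lemma 1 therefore gives

$$-u'(s)\in\operatorname{conv}\{v/\|v\|\mid v\in D(u(s))\}$$

almost everywhere. Thus $u'(s)=-a\bar v$ with $a\ge1/(2M)$ and $\bar v\in\operatorname{conv}D(u(s))$. By the chain rule, $(h\circ u)'(s)=-a\|\bar v\|^2\le-\sigma^2/(2M)$. Hence $h(u(1/2))<0$, which contradicts $h_n(u_n(1/2))>-\alpha_n/\theta$. We fix $\alpha$ from now on.

**Step 2. Rescaling the loss.** Define $W:=\psi\circ f$, where $\psi(v):=\int_b^v\omega$ and

$$\omega(v):=\begin{cases}\min\{1,\operatorname{dist}(v,f(S))\}^{(2-k)/k}&\text{if }v\le b+3,\\0&\text{if }v>b+3.\end{cases}$$

If $f(x)\le b+3$, then $\min\{1,\operatorname{dist}(f(x),f(S))\}\le M\rho(x)^k$. This is trivial if the right side is at least $1$. Otherwise it follows by integrating (4) along the segment from a nearest stationary point, on which $f$ stays below $b$. Consequently, the local Lipschitz modulus of $W$ at any $x$ is at most $M\rho(x)^{2-k}\cdot M\rho(x)^{k-1}=M^2\rho(x)$.

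An interval of length $l\le1$ contains an open subinterval of length $l/(m+1)$ that avoids $f(S)$. Integrating over its middle third gives $\psi(v)-\psi(v-l)\ge(l/(3m+3))^{2/k}$ for $v\le b+3$. Hence the paths of Step 1 satisfy

$$W(y(\tau))\le W(x)-\beta\rho(x)^2,\qquad\beta:=\Big(\frac{\alpha}{3m+3}\Big)^{2/k}\le1.\tag{9}$$

**Step 3. A value function.** Let $K:=8M^2/\alpha$. For an $\alpha$-path, define

$$P(s):=W(y(s))+\beta\int_{[0,s]\cap R}\rho(y)-K\int_{[0,s]\setminus R}\rho(y).$$

Let $V(x)$ be the supremum of $P(\tau)-\frac12\rho(y(\tau))^2$ over all $\alpha$-paths starting at $x$. We claim that

$$W-\tfrac12\rho^2\le V\le W.\tag{10}$$

The path of length zero gives the lower bound. For the upper bound, note that $P'\le2M^2\rho(y)$ almost everywhere. Consider a block $[s,s+l]\subset[0,\tau]$ with $\bar\rho:=\rho(y(s))>0$ and $l=\theta\bar\rho/2$. On this block, $\rho(y)\in[\bar\rho/2,2\bar\rho]$.

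- If $R$ fills at least a fraction $1-\alpha$ of the block, then (9) gives $P(s+l)-P(s)\le-\beta\bar\rho^2+2\beta\bar\rho l\le0$.
- Otherwise, $P(s+l)-P(s)\le4M^2\bar\rho l-K\alpha l\bar\rho/2=0$.

Fix $\xi>0$, and let $s$ be the last time at which $P(s)\le P(0)+\xi s$. If $y(s)\in S$, then $P(s+l)\le P(s)+M^2l^2$ for $0\le l\le\tau-s$, which forces $s=\tau$. If $y(s)\notin S$, the block estimate forces $\tau-s<\theta\rho(y(s))/2$. In both cases,

$$P(\tau)-P(s)\le2M^2\theta\rho(y(s))^2\le8M^2\theta\rho(y(\tau))^2\le\tfrac12\rho(y(\tau))^2.$$

Letting $\xi\to0$ proves (10).

Prepending an unrestricted segment to a path gives $|V(w)-V(w')|\le K\int_{[w,w']}\rho$. In particular, $V$ is $K$-Lipschitz. Next, suppose that $f(w)<b+2$, $\|x-w\|<\alpha\rho(w)$ and $0\ne g\in\partial f(x)$. Prepending a short segment in the direction $-g$, counted in $R$, gives

$$V(w)\ge V(w-sg/\|g\|)+\beta\rho(w)s-o(s),\qquad s\downarrow0.\tag{11}$$

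**Step 4. Smoothing.** Apply Lemma 2 with $\lambda:=1/(3K^2)$, and let $X:=\{\phi\le0\}$. By (10), $W-1\le\phi\le W$, so $\phi$ is bounded below. Since $\psi(v)=v-b$ on $[b,b+3]$,

$$\{f\le b\}\subset X\subset\{f\le b+1\}.$$

Fix $x\in X$, and let $y,w,p_w$ be as in Lemma 2. By (5) and the Lipschitz estimate for $V$, $\|p_w\|\le K\rho(w)$. Let $\rho^*$ be the largest value of $\rho(w)$ over the minimizers $w$. Then

$$\|w-x\|\le2\lambda\|p_w\|+\lambda\|\nabla\phi(x)\|\le3\lambda K\rho^*=\rho^*/K.$$

It follows that $\rho^*\le2\rho(x)$ and $\|w-x\|\le\alpha\rho(x)/(4M^2)$.

If $x\in S$, then $w=y=x$, so $\nabla\phi(x)=0$ and $\phi(x)=V(x)=W(x)$. If $x\notin S$, then $\rho(w)\ge\rho(x)/2$, and (7) shows that (11) applies to every $g\in\partial f(x)$. Combining (5) and (11) gives $\langle p_w,g\rangle\ge\beta\rho(w)\|g\|$. Taking convex combinations, we obtain on all of $X$

$$\langle g,\nabla\phi(x)\rangle\ge\tfrac\beta2\rho(x)\|g\|,\qquad\tfrac\beta2\rho(x)\le\|\nabla\phi(x)\|\le2K\rho(x).\tag{12}$$

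Together with (4), this yields (2) and the second inequality in (3).

Set $Z:=\phi(S)=\psi(f(S))$, which consists of $m$ negative numbers. If $\rho(x)<1$, smoothness gives $\operatorname{dist}(\phi(x),Z)\le\rho(x)^2/(2\lambda)$. If $\rho(x)=1$, then $\operatorname{dist}(\phi(x),Z)\le-\inf\phi$. In both cases, (12) gives the first inequality in (3).

Finally, suppose that $f$ is definable and the constants in (4) are global. Omit the cut-off in $\omega$ and the restriction $f\le b+2$ on paths. The same argument then gives (12) on all of $\mathbb R^d$. □

For piecewise affine losses, the error bound holds automatically.

**Proposition 2.** *Every piecewise affine $f$ satisfies (4) with $k=1$ and constants independent of $b$. If $f$ is bounded below, it therefore has a $(1,C,L)$-smooth surrogate and satisfies statement (a) of Theorem 1 with $k=1$.*

*Proof* Let $a_i$ be the gradient on $P_i$, and take $M\ge\max_i\|a_i\|$. For an index set $I$, put $A_I:=\operatorname{conv}\{a_i\mid i\in I\}$ and $P_I:=\bigcap_{i\in I}P_i$. Choose $\sigma>0$ no larger than any positive value of $\operatorname{dist}(0,A_I)$. By Hoffman's bound [26], and because feasible bounded linear programs attain their optima, there is $H>0$ such that for all $x$ and $I$,

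$$H\max_{i\in I}\operatorname{dist}(x,P_i)\ge\begin{cases}\operatorname{dist}(x,P_I)&\text{if }P_I\ne\emptyset,\\1&\text{if }P_I=\emptyset.\end{cases}$$

Let $\theta:=1/(2H)$ and $x\notin S$. Let $I$ index the polyhedra that meet $x+\theta\rho(x)B$, so that $\partial_{\theta\rho(x)}f(x)=A_I$. Then $P_I\ne\emptyset$ and $\operatorname{dist}(x,P_I)\le\rho(x)/2$. If $0\in A_I$, then $P_I\subset S$, a contradiction. Thus $\operatorname{dist}(0,A_I)\ge\sigma$. □

## 5 Convergence Analysis

For a regular surrogate, let $\Gamma$ be the smallest distance between distinct points of $Z\cup\{c\}$, and put

$$\bar\eta:=\frac{C}{LG^2},\qquad\kappa:=\frac{\mu C^2}{LG^2}\in(0,1].$$

### 5.1 General Case

Theorem 2 applies to slowly varying step sizes, whether they rise or fall. It shows that the surrogate gradient follows the scale of the steps, except during passages of bounded total length.

**Theorem 2.** *Let $\phi$ be a regular surrogate of order $k$ on $X$, and let $x_0\in X$. Run (1) for $T\le\infty$ steps with $\eta_t=\bar\eta r_t^{2-k}$, where the numbers $r_t>0$ satisfy*

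$$4r_t^2<\mu\Gamma,\qquad|r_{t+1}^2-r_t^2|\le\kappa r_t^2/4.\tag{13}$$

*For $z\in Z$, let $I_z:=\{t\mid-2r_t^2<\mu(\phi(x_t)-z)\le2r_t^2\}$. Then the following hold.*

*(i) All iterates lie in $X$. The sets $I_z$ are disjoint, possibly empty, intervals of integers, and they occur in decreasing order of $z$.*

*(ii) If $t,t+1\in I_z$, then $\|\nabla\phi(x_t)\|\le9r_t/\kappa$.*

*(iii) With $\Delta:=\sup_t\phi(x_t)-\inf_t\phi(x_t)$,*

$$\sum_{t<T,\ t\notin\bigcup_zI_z}r_t\le\frac{6\sqrt{m\mu\Delta}}{\kappa}.$$

*The conclusions remain valid for any vectors $g_t$ that satisfy (2) at $x_t$.*

*Proof* Write $v_t:=\mu\phi(x_t)$, $s_t:=\|\nabla\phi(x_t)\|$ and $e_t:=\operatorname{dist}(v_t,\mu Z)$. If $x_t\in X$, then $s_t^2\ge2e_t$ by (3), and smoothness and (2) give

$$v_{t+1}-v_t\le-\kappa r_t^{2-k}s_t^k+\tfrac\kappa2r_t^{4-2k}s_t^{2k-2}.$$

Since $1\le k\le2$ and $\kappa\le1$, this implies

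$$s_t\ge r_t\ \Longrightarrow\ v_{t+1}\le v_t-\tfrac\kappa2r_ts_t,\tag{14}$$

$$s_t<r_t\ \Longrightarrow\ |v_t-\mu z|<\tfrac12r_t^2\ \text{ and }\ v_{t+1}\le\mu z+r_t^2\quad\text{for some }z\in Z.\tag{15}$$

(i) Call the numbers $\mu z\pm2r_t^2$ and $\mu c$ *thresholds*. By (13), their order does not depend on $t$. They divide $(-\infty,\mu c]$ into the *bands* $(\mu z-2r_t^2,\mu z+2r_t^2]$ and the remaining intervals, which we call *gaps*. We show that if $x_t\in X$ and $v_t$ is at most some threshold, then $v_{t+1}$ is at most the same threshold at time $t+1$.

*Case 1: $s_t\ge r_t$.* By (14), the value falls by at least $\kappa r_t^2/2$. By (13), no threshold moves by more than this.

*Case 2: $s_t<r_t$.* The value $v_t$ lies in the band of the level $z$ in (15). The threshold is therefore the upper end of this band or a higher one, and $v_{t+1}\le\mu z+r_t^2\le\mu z+2r_{t+1}^2$.

By induction, $x_t\in X$ for all $t$, and the values pass through the bands and gaps only downward.

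(ii) We may assume $s_t\ge r_t$. Then (14) gives $\frac\kappa2r_ts_t\le2r_t^2+2r_{t+1}^2\le\frac92r_t^2$.

(iii) Suppose that $v_t$ lies in a gap. Then $e_t\ge2r_t^2$, so $s_t\ge\sqrt{2e_t}\ge r_t$. By (14), $v_{t+1}\le v_t-D_t$, where $D_t:=\frac\kappa2r_t\sqrt{2e_t}\le e_t/2$. The interval $J_t:=(v_t-D_t,v_t)$ avoids $\mu Z$ and satisfies

$$\int_{J_t}\operatorname{dist}(v,\mu Z)^{-1/2}\,dv\ge\frac{D_t}{\sqrt{2e_t}}=\frac{\kappa r_t}{2}.$$

These intervals are disjoint. Indeed, the times spent in one gap are consecutive, and different gaps lie in different components of $\mathbb R\setminus\mu Z$. Their total length is at most $\mu\Delta$. Since $\{v\mid\operatorname{dist}(v,\mu Z)\le e\}$ has measure at most $2me$, rearrangement gives

$$\frac\kappa2\sum r_t\le2m\int_0^{\mu\Delta/(2m)}e^{-1/2}\,de=2\sqrt{2m\mu\Delta}.$$

As $4\sqrt2<6$, the claim follows. □

### 5.2 Locally Smooth Case

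For $k=2$, the surrogate decreases at every step and the classical argument of [7] applies. Combined with Theorem 1, it gives a counterpart of [1, Theorem 4] whose hypotheses concern $f$ alone.

**Corollary 1.** *Let $\phi$ be a regular surrogate of order $2$ on $X\ni x_0$, and let $\eta_t=\eta\le\bar\eta$. Then $\|x_t-x^*\|=O((1-\mu C\eta)^{t/2})$ for some $x^*\in S$. In particular, if $f$ is definable, bounded below and satisfies the Goldstein error bound of order $2$, then (1) converges linearly from any initial point for every sufficiently small constant step size.*

*Proof* With $s_t=\|\nabla\phi(x_t)\|$, smoothness and (2) give $\phi(x_{t+1})\le\phi(x_t)-C\eta s_t^2/2$. Hence $s_t\to0$, and by (3), $\phi(x_t)$ decreases to some $z\in Z$. For large $t$, (3) then gives $\phi(x_{t+1})-z\le(1-\mu C\eta)(\phi(x_t)-z)$. The claim follows from $\|x_{t+1}-x_t\|\le\eta Gs_t$, $s_t^2\le2(\phi(x_t)-z)/(C\eta)$ and $\rho(x_t)\le s_t/\mu$. □

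### 5.3 Locally Sharp Case

For $k=1$, define

$$\hat\eta:=\frac{\bar\eta\sqrt{\mu\Gamma}}2,\qquad q:=\frac{9C}{\kappa^2},\qquad\Lambda:=\frac6C\sqrt{\frac{m(c-\inf\phi)}{\mu}}.$$

Suppose that all $\eta_t<\hat\eta$ and that the ratio of consecutive step sizes lies between $1-\kappa/10$ and its reciprocal. Then $r_t=\eta_t/\bar\eta$ satisfies (13). Since $\kappa=\mu C\bar\eta$, Theorem 2 and (3) give

$$\rho(x_t)\le q\eta_t\ \text{ if }t,t+1\in I_z,\qquad\sum_{t\notin\bigcup_zI_z}\eta_t\le\Lambda.\tag{16}$$

**Theorem 3.** *Let $\phi$ be a regular surrogate of order $1$ on $X$ with $m$ levels. Use the cyclic step size with*

$$\eta<\hat\eta,\qquad1-\gamma\le\min\Big\{\frac\kappa{10},\frac\eta{2\Lambda}\Big\},\qquad n_j\ge\frac1{1-\gamma}.$$

*Then, for every $x_0\in X$ and every selection of subgradients,*

$$\rho(x_{t_j})\le q\eta\gamma^{n_j}\qquad\text{for all but at most }m-1\text{ indices }j.$$

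*In particular, equal depths $n$ give $\min_{t<T}\rho(x_t)\le q\eta\gamma^{T/(2m)}$ for $T=2mn$. The depths $n_j=2^{j-1}n_1$ give $\rho(x_{t_j})\le q\eta\gamma^{t_j/3}$ for all but at most $m-1$ indices $j$.*

*Proof* Over each of the index sets $[t_j-n_j,t_j]$ and $[t_j+1,t_j+n_j]$, the step sizes sum to at least

$$\eta\frac{1-\gamma^{n_j}}{1-\gamma}>\frac{\eta}{2(1-\gamma)}\ge\Lambda.$$

By (16), the first set meets some $I_{z_j}$ and the second meets some $I_{z_j'}$. Theorem 2(i) gives $z_1\ge z_1'\ge z_2\ge z_2'\ge\cdots$, so $z_j>z_j'$ for at most $m-1$ indices. For every other $j$, the interval $I_{z_j}$ contains both $t_j$ and $t_j+1$, and (16) gives the bound. The last two claims follow from $t_m<2mn$ and $t_j<3n_j$, respectively. □

**Remark 1.** For a $G$-Lipschitz convex function with sharpness constant $\sigma$, take $\phi=\frac12\operatorname{dist}(\cdot,S)^2$, $L=\mu=1$ and $C=\sigma$. Theorem 3 then allows $1-\gamma$ of order $\sigma^2/G^2$, which is the classical rate [3].

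**Remark 2.** The constants need not be known if a slight loss is acceptable. Given a budget $T$, choose integers $N=N(T)\to\infty$ arbitrarily slowly, with $N^3=o(T)$. Run $N$ cycles of depth $\lfloor T/(2N)\rfloor$ with $\eta=1/N$ and $\gamma=1-1/N^2$. For large $T$, Theorem 3 gives $\min_{t<T}\rho(x_t)\le\exp(-T/(4N^3))$.

The estimates (16) also cover monotone step sizes.

**Corollary 2.** *Let $\phi$ be a regular surrogate of order $1$ on $X\ni x_0$. Suppose that $\eta_0<\hat\eta$ and $(1-\kappa/10)\eta_t\le\eta_{t+1}\le\eta_t$.*

*(i) If $\eta_t=\eta$, then $\rho(x_t)\le q\eta$ for all but at most $\Lambda/\eta+m$ indices $t$.*

*(ii) If $\sum\eta_t=\infty$, or if $Z=\{\min\phi\}$ and $\sum\eta_t>\Lambda$, then $\rho(x_t)\le q\eta_t$ for all large $t$.*

*Proof* Part (i) follows from (16), since each $I_z$ has at most one last element. If $\sum\eta_t=\infty$, some interval $I_z$ must be infinite. In the remaining case, the values enter the only band. They can move neither above it nor below $\mu\min\phi$, so they stay in it. □

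Under the assumptions of [1, Theorem 6], $S=\operatorname{argmin}f$ and $f-\min f=O(\rho)$ on $X$. Proposition 1 and Corollary 2(ii), with $\eta_t=\eta\gamma^{\lfloor t/N\rfloor}$, therefore recover that theorem. The next consequence assumes no surrogate, PL condition or coercivity.

**Corollary 3.** *Let $f$ be bounded below. Suppose that $f$ is piecewise affine or, more generally, definable with the Goldstein error bound of order $1$. Fix $b$ and let $m=|f(S)|$. For sufficiently small $\eta$, and then $\gamma$ sufficiently close to $1$, the conclusions of Theorem 3 hold for all $x_0$ with $f(x_0)\le b$. In particular, some iterate is within distance $\delta$ of $S$ after $O(\log(1/\delta))$ steps.*

*Proof* Combine Proposition 2 with Theorems 1 and 3. □

Corollary 2(i) with $\eta=2\Lambda/T$ gives $\min_{t<T}\rho(x_t)=O(1/T)$. No non-increasing step size can do better in general. To prove this, we place an alternating trajectory, similar to that of [1, Proposition 3], next to a saddle point.

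**Proposition 3.** *Consider the coercive piecewise affine function*

$$f(u,v):=\min\{|v|,2|v|-u\}+\max\{-u,0\}+2\max\{u-1,0\}.$$

*For every positive non-increasing sequence $(\eta_t)$ and every $T\ge1$, there is $x_0$ with $\|x_0\|\le1+\eta_0$ such that every run of (1) satisfies*

$$\min_{t\le T}\rho(x_t)\ge\frac1{8T}.$$

*If $\sum\eta_t<\infty$, there is $x_0$ in the same ball such that every run satisfies $\inf_t\rho(x_t)>0$.*

*Proof* If $v\ne0$, the second component of every subgradient is nonzero. If $v=0$ and $u\notin\{0,1\}$, the first component is $\pm1$. Both remaining points are stationary, so $S=\{(0,0),(1,0)\}$.

Let $\delta:=1/(8T)$, and let $\tau$ be the number of indices $t<T$ with $\eta_t\ge4\delta$. If $\tau=0$, take $x_0=(\delta,0)$. Otherwise, define $a_{\tau-1}:=2\delta$ and $a_t:=\eta_t-a_{t+1}$ for $t<\tau-1$. Backward induction and monotonicity give $2\delta\le a_t\le\eta_t-2\delta$. Take $x_0=(\delta,a_0)$. Since $f(u,v)=|v|$ where $0<u<\min\{1,|v|\}$, we have $x_t=(\delta,(-1)^ta_t)$ for $t<\tau$.

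In either case, the first coordinate equals $\delta$ up to and including time $\tau$. In the strip $0<u<1$, every subgradient has first component in $[-1,0]$, and the remaining step sizes sum to at most $4\delta T=1/2$. Thus the first coordinate stays in $[\delta,5/8]$ until time $T$, which gives $\rho(x_t)\ge\delta$.

For a summable sequence, choose $\delta\le1/8$ so small that the step sizes below $4\delta$ sum to at most $1/2$, and repeat the argument with $T=\infty$. □

Thus the step size of [1, Theorem 6] can fail to reach $S$ as soon as there are two stationary values.

### 5.4 Piecewise Smooth Case

A piecewise smooth loss need not satisfy (4) for any $k$, as $|u|+v^2$ shows. Locally, however, it is a small perturbation of a piecewise affine loss, and (2) with $k=1$ tolerates such perturbations.

**Theorem 4.** *Let $f$ be coercive and piecewise smooth in the sense of Definition 4. For all $\varepsilon>0$ and $b\ge\min f$, there is $N\in\mathbb N$ with the following property. Use the cyclic step size with $\eta=1-\gamma<1/N$ and equal depths $n\ge1/(1-\gamma)$. Then every run with $f(x_0)\le b$ satisfies*

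$$\operatorname{dist}(x_{t_j},S_\varepsilon)\le N\eta\gamma^n\qquad\text{for some }j\le1+N(b-\min f).$$

*In particular, some iterate is within distance $\delta$ of $S_\varepsilon$ after $O(\log(1/\delta))$ steps.*

*Proof* It suffices to find $N$ such that each single cycle $x_0,\dots,x_{2n}$ with $f(x_0)\le b$ satisfies

$$\operatorname{dist}(x_n,S_\varepsilon)\le N\eta\gamma^n\qquad\text{or}\qquad f(x_{2n})\le f(x_0)-1/N.\tag{17}$$

Suppose that for every $N$ some cycle violates both inequalities. We suppress the dependence of that cycle on $N$.

**Step 1. The cycles shrink to a point.** Interpolate the iterates linearly, giving step $t$ the duration $\eta_t$. The total duration is at most $2$. Stop at the first iterate outside the compact set $\{f\le b+1\}$, if there is one. The resulting curves are equi-Lipschitz, and $\eta\to0$. By Lemma 1, a subsequence converges uniformly to a curve $y$ on some $[0,\tau]$ with $y'\in-\partial f(y)$ almost everywhere. The chain rule gives

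$$f(y(\tau))=f(y(0))-\int_0^\tau\|y'\|^2\le b.$$

Hence no stopping occurs for large $N$. Since the second inequality in (17) fails, $f(y(\tau))\ge f(y(0))$, so $y$ is a constant $\bar x$. Thus $\max_t\|x_t-\bar x\|\to0$.

**Step 2. Comparison with the local model.** Let $h(x):=\max\{f'(\bar x;x-\bar x),-1\}$, where $f'$ denotes the directional derivative. This function is piecewise affine and bounded below. Near $\bar x$,

$$\partial h(x)=\operatorname{conv}\{\nabla f_i(\bar x)\mid x\in P_i\}.$$

By Proposition 2, $h$ has a regular surrogate $\phi$ of order $1$, with constants $C$ and $G$, on a set $X\supset\{h\le1\}$. Choose a ball $U\subset X$ about $\bar x$ on which the Hausdorff distance between $\partial f(x)$ and $\partial h(x)$ is at most $\min\{\varepsilon,C/2\}$.

For large $N$, the cycle lies in $U$, and its vectors $g_t$ satisfy (2) with constants $C/2$ and $2G$. Condition (13) also holds, since $\eta\to0$ and $\gamma\to1$. Hence Theorem 2 applies with constants independent of $N$.

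All values $\phi(x_t)$ tend to $\phi(\bar x)$. Thus $\Delta\to0$, and for large $N$ at most one interval $I_z$ is nonempty. By Theorem 2(iii), the step sizes outside this interval sum to $o(1)$. On the other hand, they sum to at least $1/2$ over each of $[0,n]$ and $[n+1,2n-1]$ for large $N$. Therefore $n,n+1\in I_z$.

By Theorem 2(ii) and (3), $x_n$ is within distance $q'\eta\gamma^n$ of a stationary point of $h$, where $q'$ does not depend on $N$. For large $N$, this point lies in $U$ and hence in $S_\varepsilon$. The first inequality in (17) then holds once $N\ge q'$, a contradiction. □

## 6 Examples

### 6.1 Piecewise Affine Losses

Consider a ReLU or Leaky ReLU network of any depth, with the absolute or hinge loss and an optional $\ell_1$ penalty. As a function of the weights of any one layer, the training loss is piecewise affine and nonnegative. Corollary 3 applies for arbitrary data and width, although the loss may have saddle points and unbounded flat regions.

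### 6.2 Two-Layer Networks

Consider a network with one hidden ReLU or Leaky ReLU layer, with both layers trained. Take a $C^1$ loss that is bounded below, and an $\ell_1$ or squared $\ell_2$ penalty on all parameters. The signs of the pre-activations and of the parameters are determined by finitely many hyperplanes in parameter space. The training loss is therefore piecewise smooth and coercive, and Theorem 4 applies with no assumption on the data. The same holds for the regularized single-neuron loss studied numerically in [1, Section 6.2].

## 7 Conclusion

We extended the linear convergence theorem of [1] from PL losses to losses with finitely many stationary values. We also characterized the definable losses that admit regular surrogates, which answers the construction problem of [1] in the regime of linear rates. On piecewise affine losses that are bounded below, cycles of decay and warm-up give a linear rate, whereas non-increasing step sizes give only $1/T$ in the worst case.

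Three limitations remain. First, the rates are explicit in the constants of the surrogate, but Theorem 1 obtains those constants by compactness, as does Theorem 4 for $N$. We give no bound on their dependence on the dimension or on $\varepsilon$; for general Lipschitz functions, getting near $S_\varepsilon$ can take exponentially many queries in the dimension [27]. Second, deep networks with all layers trained are covered only when they satisfy (4). Third, we do not treat stochastic subgradients.
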